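\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\BSC}{\mathrm{BSC}}
\newcommand{\m}{\mathcal}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}

\title{A Short Proof of a Stronger Lower Bound for Binary Joint Source-Channel Coding with Bandwidth Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider sending uniform bits over $n$ uses of a binary symmetric channel under expected Hamming distortion, when the bandwidth expansion ratio exceeds $1$ and the asymptotically optimal distortion is positive. Kochman, Ordentlich and Polyanskiy showed, using an outer bound for a broadcast problem, that every code stays $\Omega(n^{-1/2})$ above the asymptotic distortion. We give a short, self-contained proof that involves no broadcast problem, no Mrs.\ Gerber's Lemma and no central limit theorem. It yields the stronger bound $\Omega(\sqrt{\log n/n})$, which is the order attained by separate source and channel coding.
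\end{abstract}

\section{Introduction}
\label{sec:intro}

The separation theorem identifies the smallest distortion at which a memoryless source can be sent over a memoryless channel, but not how fast this value is approached as the blocklength $n$ grows. For a fixed excess-distortion probability, the answer is given by the dispersion of joint source-channel coding (JSCC)~\cite{wik11,kv13}. Expected distortion is harder to handle, because a code may recover on favorable noise realizations what it loses on unfavorable ones. For instance, for uniform bits sent over a binary symmetric channel (BSC) with one channel use per bit, uncoded transmission is optimal at every blocklength~\cite{grv03}.

Kochman, Ordentlich and Polyanskiy~\cite{kop20} proved that such cancellation is impossible with $\rho>1$ channel uses per bit: if the asymptotic distortion is positive, the gap to it is $\Omega(n^{-1/2})$. They condition on the weight of the noise and pair up weights on the two sides of the mean, which gives a broadcast problem with noise uniform on Hamming spheres. They then extend the outer bounds of~\cite{rfz06,kc16} to this problem, evaluate the result with Mrs.\ Gerber's Lemma and a coupling estimate for entropy, expand it locally, and average it using a quantitative central limit theorem. We know of no other proof of their theorem. They also observe that separation attains a gap of $\m{O}(\sqrt{\log n/n})$, and ask whether the threshold effect of digital schemes, which accounts for the logarithm, is unavoidable.

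In this paper we prove, under the same assumptions, that the gap is $\Omega(\sqrt{\log n/n})$. This implies the bound of~\cite{kop20}, including its constant and its error term. Having a logarithm to spare is also one reason the proof is short, since no constant needs to be tracked.

We keep from~\cite{kop20} the idea of testing one code on two nearby channels. The rest of the argument is different, and starts from the following observation. When $\rho>1$, a nearly optimal decoder is so confident about most source bits that flipping one channel output cannot make it equally confident of the opposite value. By isoperimetry, the reconstruction then hardly depends on the noise. In other words the code is essentially digital, and so it has to back off from capacity.

The isoperimetric inequality we use is of the type introduced by Margulis~\cite{margulis74} and Talagrand~\cite{talagrand93}, and its proof is the induction of Bobkov and G\"otze~\cite{bobkov97,bg99}. Tillich and Z\'emor~\cite{tz00} applied such inequalities to thresholds of the decoding error probability. We include the proof, so that only textbook facts are taken for granted.

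Section~\ref{sec:results} states the results and outlines the argument. Section~\ref{sec:noisier} shows that a nearly optimal code tolerates slightly more noise, and Section~\ref{sec:digital} deduces that it is essentially digital. Section~\ref{sec:proofmain} completes the proof, and Section~\ref{sec:discuss} lists what is left open.

\section{Main Result and Key Technical Step}
\label{sec:results}

Logarithms are natural, $\oplus$ is addition modulo $2$, $d_H$ is Hamming distance, $e_i$ is the $i$th unit vector, and $x_+=\max\{x,0\}$. We write $h_b$ for the binary entropy function and
\[
\lambda(x)\triangleq h_b'(x)=\log\frac{1-x}{x}.
\]

\begin{definition}\label{def:jscc}
Fix $\rho>0$ and $0<\delta<1/2$, and let $n=\rho m$. A code is a pair of maps $\m{E}:\{0,1\}^m\to\{0,1\}^n$ and $\m{D}:\{0,1\}^n\to\{0,1\}^m$. When it is used over $\BSC(p)$, the source $S\sim\Ber(1/2)^{\otimes m}$ and the noise $Z\sim\Ber(p)^{\otimes n}$ are independent, and
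\[
X=\m{E}(S),\qquad Y=X\oplus Z,\qquad \hat S=\m{D}(Y),\qquad \Psi(p)\triangleq\frac1m\EE_p\, d_H(S,\hat S).
\]
Let $C\triangleq\log2-h_b(\delta)$. The asymptotic distortion $D=D(\rho,\delta)\in[0,1/2)$ is defined by $h_b(D)=(\log 2-\rho C)_+$, and the gap to it is
\[
\Delta_n^*\triangleq\min_{\m{E},\m{D}}\Psi(\delta)-D .
\]
\end{definition}

We drop the subscript $p$ when the channel is clear from the context.

\begin{theorem}\label{thm:main}
If $\rho>1$ and $D(\rho,\delta)>0$, then for all sufficiently large $n$,
\begin{align}
\Delta_n^*\geq\frac1{20}\min\left\{1,\frac{\rho C}{\lambda(D)}\right\}\sqrt{\frac{\delta(1-\delta)\log n}{n}}.\label{eq:main}
\end{align}
\end{theorem}

The bound of~\cite{kop20} is expressed through the quantities
\begin{align*}
\Phi(x)&\triangleq\frac{2}{(1-2x)\lambda(x)}+\frac{1}{x(1-x)\lambda^2(x)},\qquad
f\triangleq\frac{\Phi(\delta)}{\rho\,\Phi(D)},\\
\eta(\rho,\delta)&\triangleq2\rho\,\frac{\lambda(\delta)}{\lambda(D)}\cdot\frac{D(1-f)^2}{2f+4D(1-f)}\cdot\frac{1+f}{f}.
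\end{align*}

\begin{corollary}[{\cite[Theorem 1]{kop20}}]\label{cor:kop}
If $\rho>1$ and $D(\rho,\delta)>0$, then $\eta(\rho,\delta)>0$ and
\begin{align}
\Delta_n^*\geq\sqrt{\frac{\delta(1-\delta)}{2\pi n}}\,\eta(\rho,\delta)+\m{O}(n^{-3/4}\log n).\label{eq:kop}
\end{align}
\end{corollary}

Indeed, Theorem~\ref{thm:main} gives $\sqrt n\,\Delta_n^*\to\infty$, so for large $n$ inequality~\eqref{eq:kop} holds even without its error term.\footnote{When we carry out the last substitution in the proof of~\cite[Theorem 4]{kop20}, we obtain $\eta$ without its final factor $(1+f)/f$. Corollary~\ref{cor:kop} holds with the constant as printed there, which is the larger of the two.} The sign of $\eta$ plays no role in our argument, and is checked in Appendix~\ref{app:eta} for completeness. If $D=0$, the formula for $\eta$ is undefined and $\Delta_n^*\geq0$ trivially.

From now on we assume that $\rho>1$ and $D>0$, so that
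\begin{align}
m\left(\log2-h_b(D)\right)=nC,\qquad 0<D<\delta<\tfrac12.\label{eq:match}
\end{align}

\subsection{Outline of the Proof}

Set
\[
t\triangleq\frac1{20}\sqrt{\frac{\delta(1-\delta)\log n}{n}},\qquad\gamma\triangleq n^{-0.3},
\]
and call a code \emph{good} if $\Psi(\delta)\leq D+t$. A code that is not good already has the gap claimed in~\eqref{eq:main}. Throughout, $n$ is large, and the $\m{O}(\cdot)$ and $o(\cdot)$ terms depend only on $\rho$ and $\delta$. The key step says that, on a slightly noisier channel, the reconstruction of a good code is almost a function of the source alone.

\begin{theorem}\label{thm:digital}
Let $\rho>1$ and $D>0$. For every good code there are $p\in(\delta+t,\delta+2t)$ and a map $T:\{0,1\}^m\to\{0,1\}^m$ such that
\[
\EE_p\,d_H\big(\hat S,T(S)\big)=o(n).
\]
\end{theorem}

Two entropy inequalities then finish the proof. The first shows that for such a code the codeword $X$ can be recovered from the output of $\BSC(p)$ with $o(n)$ errors. The second shows that an input which is recoverable over $\BSC(p)$ carries at most $nC-\Omega(nt)$ nats over $\BSC(\delta)$. This loss of information costs $\Omega(t)$ in distortion.

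\section{Good Codes over a Slightly Noisier Channel}
\label{sec:noisier}

We begin with the usual converse, keeping two terms that are normally discarded. For the channel $\BSC(p)$, let $\pi_j=\pi_j(Y)\triangleq\Pr(S_j\neq\hat S_j\,|\,Y)$.

\begin{lemma}\label{lem:converse}
For every code and every $p\in[\delta,1/2)$,
\begin{align}
H(S|Y)-mh_b(D)&=nC-I(S;Y)\geq0,\label{eq:equiv}\\
m\lambda(D)\big(\Psi(p)-D\big)&\geq nC-I(S;Y)+2\sum_{j=1}^m\EE(\pi_j-D)^2.\label{eq:converse}
\end{align}
\end{lemma}

\begin{pf}
The first line follows from~\eqref{eq:match}, since the capacity of $\BSC(p)$ is at most $C$. As $h_b''\leq-4$, we have $h_b(x)\leq h_b(D)+\lambda(D)(x-D)-2(x-D)^2$ on $[0,1]$. Insert this in $H(S|Y)\leq\sum_j\EE\, h_b(\pi_j)$, and use $\sum_j\EE\pi_j=m\Psi(p)$.
\end{pf}

Next we change the measure from $\BSC(\delta)$ to $\BSC(p)$. The variable $L$ below is a difference of source and channel information densities, as in the converses of~\cite{kv13}.

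\begin{lemma}\label{lem:robust}
For every good code, uniformly in $p\in[\delta,\delta+2t]$,
\[
0\leq\Psi(p)-D=\m{O}(\gamma),\qquad\sum_{j=1}^m\EE_p(\pi_j-D)^2=\m{O}(n\gamma).
\]
\end{lemma}

\begin{pf}
By Lemma~\ref{lem:converse}, it suffices to bound $\Psi(p)-D$ from above. Let
\[
L\triangleq\lambda(D)\big(d_H(S,\hat S)-mD\big)-\lambda(\delta)\big(d_H(X,Y)-n\delta\big).
\]
Let $P_p$ be the law of $(S,Y)$ over $\BSC(p)$. Let $Q$ be the law under which $Y$ is uniform and $S\oplus\m{D}(Y)\sim\Ber(D)^{\otimes m}$ is independent of $Y$. Then
\[
P_\delta(S,Y)=2^{-m}e^{-nh_b(\delta)-\lambda(\delta)(d_H(X,Y)-n\delta)},\qquad
Q(S,Y)=2^{-n}e^{-mh_b(D)-\lambda(D)(d_H(S,\hat S)-mD)}.
\]
By~\eqref{eq:match} we have $Q/P_\delta=e^{-L}$, so $\EE_\delta e^{-L}=1$. Since $L_+\leq L+e^{-L}$ and the code is good,
\[
\EE_\delta L_+\leq m\lambda(D)t+1=\m{O}(nt).
\]
Also $L_+=\m{O}(n)$ always, and hence $\EE_\delta L_+^{3/2}=\m{O}(n^{3/2}t)$. Writing $u=p-\delta\leq2t$,
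\[
\EE_\delta\left(\frac{P_p}{P_\delta}\right)^3
=\left(1+\frac{3u^2}{\delta(1-\delta)}+\m{O}(u^3)\right)^n
\leq\exp\left(\frac{16nt^2}{\delta(1-\delta)}\right)=n^{0.04}.
\]
H\"older's inequality with exponents $3/2$ and $3$ now gives
\[
m\lambda(D)\big(\Psi(p)-D\big)-n\lambda(\delta)u=\EE_pL\leq\EE_\delta\left[L_+\frac{P_p}{P_\delta}\right]=\m{O}\big(n\,t^{2/3}n^{0.04/3}\big).
\]
Both $u$ and $t^{2/3}n^{0.04/3}=\m{O}(n^{-0.32}\log^{1/3}n)$ are $\m{O}(\gamma)$, which proves the claim.
\end{pf}

\section{Good Codes Are Essentially Digital}
\label{sec:digital}

\subsection{Two Gradient Estimates}

For $\phi:\{0,1\}^n\to[0,1]$, define the one-sided gradient $\nabla\phi$ by
\[
\nabla_i\phi(y)\triangleq\big(\phi(y)-\phi(y\oplus e_i)\big)_+,\qquad i=1,\ldots,n,
\]
and let $\|\cdot\|$ be the Euclidean norm. The following isoperimetric inequality (cf.~\cite{talagrand93,bg99}) is proved in Appendix~\ref{app:iso}. What matters for us is that the norm is not squared.

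\begin{lemma}\label{lem:iso}
If $Y\in\{0,1\}^n$ has independent coordinates and $\phi:\{0,1\}^n\to[0,1]$, then $\Var\,\phi(Y)\leq\sqrt2\,\EE\|\nabla\phi(Y)\|$.
\end{lemma}

We will apply it to functions of the posterior probabilities $\mu_j(y)\triangleq\Pr(S_j=1\,|\,Y=y)$, computed for $\BSC(p)$. Note that $\pi_j=\mu_j$ if $\hat S_j=0$, and $\pi_j=1-\mu_j$ if $\hat S_j=1$. The gradients of the $\mu_j$ are controlled by a derivative formula of Margulis--Russo type.

\begin{lemma}\label{lem:energy}
For every good code there is $p\in(\delta+t,\delta+2t)$ such that
\[
\sum_{j=1}^m\sum_{i=1}^n\EE_p\big(\mu_j(Y)-\mu_j(Y\oplus e_i)\big)^2=\m{O}(n\gamma/t).
\]
\end{lemma}

\begin{pf}
The minimum mean-square error $M(p)\triangleq\sum_j\EE_p(S_j-\mu_j(Y))^2$ is a smooth function of $p\in(0,1)$. On $[\delta,\delta+2t]$, Lemma~\ref{lem:robust} gives
\begin{align*}
M(p)=\sum_j\EE_p\,\pi_j(1-\pi_j)&=mD(1-D)+m(1-2D)\big(\Psi(p)-D\big)-\sum_j\EE_p(\pi_j-D)^2\\
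&=mD(1-D)+\m{O}(n\gamma).
\end{align*}
By the mean value theorem, $M'(p)=\m{O}(n\gamma/t)$ for some $p\in(\delta+t,\delta+2t)$.

Freeze the functions $\mu_j$ at this $p$, and let $F(s,y)\triangleq\sum_j(s_j-\mu_j(y))^2$. Then $M(q)\leq\EE_qF(S,Y)$ for all $q$, with equality at $q=p$, so the two sides have the same derivative there. Differentiating the law of each $Z_i$ in turn, we get
\[
(1-2p)M'(p)=\sum_i\EE_p\big[F(S,Y\oplus e_i)-F(S,Y)\big]=\sum_{i,j}\EE_p\big(\mu_j(Y)-\mu_j(Y\oplus e_i)\big)^2,
\]
where the last equality holds because $S_j-\mu_j(Y)$ is orthogonal to every function of $Y$.
\end{pf}

\subsection{Proof of Theorem~\ref{thm:digital}}

Take $p$ from Lemma~\ref{lem:energy}. Flipping one bit of $y$ multiplies each likelihood $P_p(y|s)$ by $e^{\pm\lambda(p)}$. It therefore changes the posterior log-odds of $S_j$ by at most $2\lambda(p)\leq2\lambda(\delta)$. Consequently,
\begin{align}
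\mu_j(y)\geq1-\delta\quad\Longrightarrow\quad\mu_j(y\oplus e_i)\geq\delta\ \text{ for all }i.\label{eq:flip}
\end{align}
Let $b\triangleq(D+\delta)/2$, so that $D<b<\delta$. This is the only place in the proof of Theorem~\ref{thm:main} where $\rho>1$ is needed. By Lemma~\ref{lem:robust} and Chebyshev's inequality, the events $B_j\triangleq\{\pi_j(Y)>b\}$ satisfy
\begin{align}
\sum_j\Pr(B_j)=\m{O}(n\gamma).\label{eq:bad}
\end{align}

Let $\psi$ equal $0$ on $[0,b]$, equal $1$ on $[\delta,1]$, and be linear on $[b,\delta]$. Put $\phi_j(y)\triangleq\psi(\mu_j(y))$. We claim that
\begin{align}
\phi_j(Y)=\hat S_j\quad\text{and}\quad\nabla\phi_j(Y)=0\qquad\text{outside }B_j.\label{eq:flat}
\end{align}
If $\hat S_j=0$, then $\mu_j(Y)\leq b$, so $\phi_j(Y)=0$, and the one-sided gradient vanishes because $\phi_j\geq0$. If $\hat S_j=1$, then $\mu_j(Y)\geq1-b>1-\delta$, and by~\eqref{eq:flip} the function $\phi_j$ equals $1$ at $Y$ and at all its neighbors. This proves~\eqref{eq:flat}.

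Given $S$, the coordinates of $Y$ are independent. Lemma~\ref{lem:iso}, followed by~\eqref{eq:flat} and the Cauchy--Schwarz inequality, yields
\[
\sum_j\EE\,\Var\big(\phi_j(Y)\,|\,S\big)\leq\sqrt2\sum_j\EE\|\nabla\phi_j(Y)\|
\leq\Big(2\sum_j\Pr(B_j)\cdot\sum_j\EE\|\nabla\phi_j(Y)\|^2\Big)^{1/2}.
\]
Since $\psi$ is Lipschitz with constant $1/(\delta-b)$, Lemma~\ref{lem:energy} and~\eqref{eq:bad} bound the right-hand side by $\m{O}(n\gamma/\sqrt t)=\m{O}(n^{0.95})$.

Finally, let $T_j(S)$ be $\EE[\phi_j(Y)|S]$ rounded to a nearest point of $\{0,1\}$. If $\hat S_j\neq T_j(S)$ and $B_j$ does not occur, then by~\eqref{eq:flat} the variable $\phi_j(Y)$ is at distance at least $1/2$ from its conditional mean. Hence
\[
\EE_p\,d_H\big(\hat S,T(S)\big)\leq\sum_j\Pr(B_j)+4\sum_j\EE\,\Var\big(\phi_j(Y)\,|\,S\big)=o(n),
\]
which proves Theorem~\ref{thm:digital}.

\section{Proof of Theorem~\ref{thm:main}}
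\label{sec:proofmain}

\subsection{Two Entropy Inequalities}

The two lemmas of this subsection hold for all codes. In the first, we estimate the codeword by sampling from the posterior. We use the familiar fact that the truth and a posterior sample are exchangeable (the Nishimori identity).

\begin{lemma}\label{lem:sample}
Consider any encoder over $\BSC(p)$, with $0<p<1/2$. Draw $\tilde S$ from $P_{S|Y}$, independently of $S$ given $Y$, and let $\tilde X\triangleq\m{E}(\tilde S)$. Then
\[
\tfrac12(1-2p)^2\,\EE\,d_H(X,\tilde X)\leq H(\tilde S|S)-H(S|Y).
\]
\end{lemma}

\begin{pf}
Let $W\triangleq X\oplus\tilde X$. We have $H(S|Y)=H(\tilde S|S,Y)=H(\tilde S|S,Z)$. As $Z$ is i.i.d.\ and independent of $S$,
\[
H(\tilde S|S)-H(S|Y)=I(\tilde S;Z|S)=I(S,\tilde S;Z)\geq I(W;Z)\geq\sum_iI(W_i;Z_i).
\]
Exchanging $S$ and $\tilde S$ preserves the law of $(S,\tilde S,Y)$ and the value of $W$. On the event $W_i=1$, it complements $Z_i=X_i\oplus Y_i$. So $Z_i$ is a fair bit on this event, and Pinsker's inequality gives
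\[
I(W_i;Z_i)\geq\Pr(W_i=1)\,D_{\mathrm{KL}}\big(\Ber(\tfrac12)\,\|\,\Ber(p)\big)\geq\tfrac12(1-2p)^2\Pr(W_i=1).
\]
Summing over $i$ proves the lemma.
\end{pf}

The second lemma is an elementary form of a principle known from area theorems~\cite{mmru09}: an input that is decodable over a worse channel cannot achieve the capacity of a better one.

\begin{lemma}\label{lem:backoff}
Let $\delta<p<1/2$, $\alpha\triangleq2(p-\delta)/(1-2\delta)$ and $0\leq\epsilon\leq p$. Suppose that a random vector $X\in\{0,1\}^n$ has a possibly randomized estimator $\tilde X$, computed from its $\BSC(p)$ output, with $\EE\,d_H(X,\tilde X)\leq\epsilon n$. Then its $\BSC(\delta)$ output $Y$ satisfies
\[
nC-I(X;Y)\geq\alpha n\left(C-h_b\Big(\frac{\epsilon}{2p}\Big)\right).
\]
\end{lemma}

\begin{pf}
Let $J$ contain each index independently with probability $\alpha$, independently of $(X,Y)$. Form $Y'$ from $Y$ by overwriting the coordinates in $J$ with fresh fair bits. Since $(1-\alpha)\delta+\alpha/2=p$, the vector $Y'$ is a $\BSC(p)$ output. Compute $\tilde X$ from $Y'$, and let $W\triangleq X\oplus\tilde X$.

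Conditioning on $i\in J$ affects the law of $(X,Y')$ only by changing the noise bit $X_i\oplus Y_i'$ from $\Ber(p)$ to $\Ber(1/2)$. Thus $\Pr(W_i=1\,|\,i\in J)\leq\Pr(W_i=1)/(2p)$. Moreover, $\tilde X$ is generated from $(Y_{J^c},J)$ and independent randomness, so
\[
H(X_J|Y_{J^c},J)\leq H(W_J|J)\leq\alpha\sum_ih_b\big(\Pr(W_i=1\,|\,i\in J)\big)\leq\alpha n\,h_b\Big(\frac{\epsilon}{2p}\Big),
\]
by concavity of $h_b$ and its monotonicity on $[0,1/2]$. Since the channel is memoryless,
\[
I(X;Y)=I(X;Y_{J^c}|J)+I(X_J;Y_J|Y_{J^c},J)\leq(1-\alpha)nC+H(X_J|Y_{J^c},J).
\]
The last two displays give the claim.
\end{pf}

\subsection{From Theorem~\ref{thm:digital} to Theorem~\ref{thm:main}}

Consider an optimal code. If it is not good, then $\Delta_n^*>t$ and~\eqref{eq:main} holds. Otherwise, take $p$ and $T$ from Theorem~\ref{thm:digital}, use the code over $\BSC(p)$, and draw $\tilde S$ as in Lemma~\ref{lem:sample}. The pair $(\tilde S,\hat S)$ has the same law as $(S,\hat S)$. By the triangle inequality, Lemma~\ref{lem:robust} and Theorem~\ref{thm:digital},
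\[
\EE_p\,d_H\big(\tilde S,T(S)\big)\leq m\Psi(p)+\EE_p\,d_H\big(\hat S,T(S)\big)=m\big(D+o(1)\big).
\]
Therefore,
\[
H(\tilde S|S)\leq H\big(\tilde S\oplus T(S)\big)\leq mh_b\big(D+o(1)\big)\leq H(S|Y)+o(n),
\]
where the last step uses~\eqref{eq:equiv}. Lemma~\ref{lem:sample} gives $\EE_p\,d_H(X,\tilde X)=o(n)$.

Now return to $\BSC(\delta)$. Lemma~\ref{lem:backoff} applies with $\epsilon=o(1)$ and $\alpha\geq2t$. Combining it with~\eqref{eq:converse} and $I(S;Y)=I(X;Y)$, we obtain, for large $n$,
\[
m\lambda(D)\Delta_n^*\geq nC-I(X;Y)\geq2tn\big(C-o(1)\big)\geq tnC.
\]
Thus $\Delta_n^*\geq t\rho C/\lambda(D)$, and Theorem~\ref{thm:main} is proved.

\section{Discussion: What Remains Open}
\label{sec:discuss}

Together with the analysis of separation in~\cite[Section VII]{kop20}, Theorem~\ref{thm:main} shows that $\Delta_n^*=\Theta(\sqrt{\log n/n})$ in the binary problem whenever $\rho>1$ and $D>0$. In this regime, joint coding can reduce the gap of separation by at most a constant factor. We have not optimized the constant in~\eqref{eq:main}, and we do not know whether any such reduction is possible.

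Like the proof in~\cite{kop20}, ours says nothing about $\rho<1$. There $D>\delta$, so~\eqref{eq:flip} no longer prevents a single flip from moving a posterior probability from $1-D$ to $D$. At $\rho=1$, uncoded transmission makes exactly this jump, and its gap is zero.

\appendices

\section{Proof of Lemma~\ref{lem:iso}}
\label{app:iso}

Let $v(x)\triangleq x(1-x)$, so that $\Var\,\phi=v(\EE\phi)-\EE\,v(\phi)$. Following the method of~\cite{bobkov97,bg99}, we prove by induction on $n$ that
\begin{align}
v(\EE\phi)\leq\EE\sqrt{v(\phi)^2+2\|\nabla\phi\|^2}.\label{eq:bobkov}
\end{align}
This suffices, as the right-hand side is at most $\EE\,v(\phi)+\sqrt2\,\EE\|\nabla\phi\|$.

For $n=1$, let the two values of $\phi$ differ by $d$, and let $w$ be the probability of the larger one. Then $\Var\,\phi=w(1-w)d^2\leq wd^2=\EE(\nabla_1\phi)^2$, that is, $v(\EE\phi)\leq\EE[v(\phi)+(\nabla_1\phi)^2]$. This gives~\eqref{eq:bobkov}, because $(a+x^2)^2\leq a^2+2x^2$ for $0\leq a\leq1/4$ and $0\leq x\leq1$.

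For $n>1$, let $\EE_n$ denote averaging over $Y_n$ alone, and put $\bar\phi\triangleq\EE_n\phi$. The case $n=1$ and the convexity of $x\mapsto x_+$ give
\[
0\leq v(\bar\phi)\leq\EE_n\sqrt{v(\phi)^2+2(\nabla_n\phi)^2},\qquad0\leq\nabla_i\bar\phi\leq\EE_n\nabla_i\phi\quad(i<n).
\]
The norm of the mean of a random vector is at most the mean of its norm, so
\[
\Big(v(\bar\phi)^2+2\sum_{i<n}(\nabla_i\bar\phi)^2\Big)^{1/2}\leq\EE_n\sqrt{v(\phi)^2+2\|\nabla\phi\|^2}.
\]
Taking expectations and applying the induction hypothesis to $\bar\phi$ proves~\eqref{eq:bobkov}.

\section{Positivity of the Constant in Corollary~\ref{cor:kop}}
\label{app:eta}

Clearly $f>0$, so it suffices to show that $f<1$. Let $R(x)\triangleq\log2-h_b(x)$. By~\eqref{eq:match},
\[
f=\frac{R(\delta)\Phi(\delta)}{R(D)\Phi(D)}
\]
with $D<\delta$. We therefore show that $R(x)\Phi(x)$ is strictly increasing in $r\triangleq\lambda(x)/2>0$. Put $\theta\triangleq1-2x=\tanh r$, $A\triangleq(\sinh r)/r$ and $B\triangleq\cosh r$. Then
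\[
R(x)\Phi(x)=\frac{R(x)}{\theta^2}\left(A^2+\frac AB\right),\qquad\frac{R(x)}{\theta^2}=\sum_{k\geq1}\frac{\theta^{2k-2}}{2k(2k-1)}.
\]
The series is strictly increasing in $r$. For the other factor, the power series of $A$ and $B$ give $1\leq A\leq B$ and $A'\geq r/3$. Hence $2B+1/A\geq2A+1/A\geq3$, and since $B'=rA$,
\[
\left(A^2+\frac AB\right)'=\frac AB\left[A'\Big(2B+\frac1A\Big)-r\,\frac AB\right]\geq r\,\frac AB\left(1-\frac AB\right)\geq0.
\]

\end{document}
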